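# Analytic continuation and universal extrapolation of interior penalty solutions of control constrained linear-quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty for strongly convex linear-quadratic problems with analytic data and polyhedral control constraints whose active rows are linearly independent. Strict complementarity is not assumed. We prove that the central path extends holomorphically, in the logarithm of the penalty parameter, to a domain that is almost a half plane.

As a consequence, the central path of a discretized problem is far more accurate than its endpoint. The exact solution of the $N$-point Gauss collocation problem can have an error of order $N^{-2}$. An explicit linear combination of points of its central path gives the optimal cost, and the optimal control, state and adjoint state at each fixed time, with error $O(\exp(-\sqrt{N/\log N}))$. The weights and penalty parameters depend only on $N$, and the parameters are all of order $1/\log N$.

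For distributed control of the Poisson equation in any dimension, with analytic data and a nondegenerate interior junction surface, the same formula applied to a spectral discretization has error $O(\exp(-N^{1/15}))$ outside a shrinking layer around that surface.

**Key-words:** Optimal control, interior-point methods, central path, analytic continuation, extrapolation, spectral methods.

## 1 Introduction

An interior penalty turns a control constrained problem into a smooth one, to which accurate discretizations apply (see e.g. [2]). This advantage fades as the penalty parameter $\varepsilon$ decreases, because the optimal control has kinks at its junction points. A large $\varepsilon$ gives an easy problem with the wrong solution, and a small $\varepsilon$ brings the original difficulty back. The purpose of an asymptotic analysis of the central path is to tell how much of the true solution can be read from the easy problems.

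For ordinary differential equations, Weiser [21] obtained an error of order $\sqrt\varepsilon$. Álvarez, Bolte, Bonnans and Silva [1] computed the principal term of the error for linear-quadratic problems, assuming strict complementarity except at finitely many times. At transversal junctions they found the order $\varepsilon|\log\varepsilon|$. Bonnans and Silva [3] carried this analysis over to elliptic equations. The logarithm marks a difference from finite dimensional quadratic programs, whose central path is analytic in $\sqrt\varepsilon$ at the origin ([17]; see [13] for semidefinite programs).

As for discretization, the estimates we know for schemes that ignore the junctions are algebraic. Runge–Kutta schemes reach order two [5], and the rate of Gauss collocation is limited by the Sobolev regularity of the solution [9]. For distributed elliptic control, order four is obtained on locally refined meshes [16]. Exponential convergence is known for planar boundary control, with meshes graded towards finitely many singular points [19].

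We show that the easy problems suffice to go beyond every algebraic order. Consider a strongly convex linear-quadratic problem with analytic data and polyhedral control constraints with linearly independent active rows. Let $Z_{N,\varepsilon}$ be the central path of its $N$-point Gauss collocation. We give explicit numbers $\mu_j$ and $\varepsilon_j\asymp1/\log N$, the same for all problems, such that at every fixed time $t$
$$\Big|\sum_j\mu_jZ_{N,\varepsilon_j}(t)-Z_0(t)\Big|\le C\exp\big(-\sqrt{N/\log N}\big),$$
where $Z_0$ is the solution of the continuous problem (Theorem 6). The junctions are never located. They may be simultaneous or of any order, and strict complementarity may fail on whole arcs. By contrast, the endpoint $Z_{N,0}$, which an interior-point solver normally returns, can have an error of order $N^{-2}$ (Proposition 13).

The reason is a continuation theorem for the central path in function space (Theorem 4). As in [1], the starting point is a stationary problem. After rescaling, we show that it is analytic up to infinite values of its parameters. We then let time run along complex spirals near the junctions, which allows $\varepsilon$ to turn many times around the origin.

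Elliptic equations cannot be integrated along such spirals. Assuming a nondegenerate interior junction surface, we construct an approximate continuation instead. It yields stretched exponential convergence on a mesh unrelated to that surface (Theorem 11). After a local postprocessing the convergence of the control is uniform (Corollary 12).

Several ideas come from elsewhere. Extrapolation in the penalty parameter goes back to Fiacco and McCormick [6] (see [10] for recent work), where it serves to approach the endpoint of a finite dimensional path. In entropic optimal transport it is used to allow a larger regularization and so reduce sampling errors [4]. Our domains of continuation and the map $\theta\mapsto\theta+\sqrt\theta$ are modelled on Ilyashenko's treatment of Dulac maps [11]. The weights come from classical Blaschke interpolation [20]. Stopping an iteration that loses analyticity is a device of averaging theory [15]. Recovering spectral accuracy by postprocessing is familiar from the Gibbs phenomenon [8].

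The results are asymptotic, and their constants depend on the problem. The weights are large, so that $S$ correct digits call for $O(S^2)$ digits in the penalized solutions. We make no claim about state constraints, nonanalytic data or practical efficiency.

Section 2 introduces the problems and the extrapolation formula, and Section 3 treats the stationary problem. The main results are in Section 4 and their elliptic counterparts in Section 5. Section 6 gives examples. The Appendix proves the estimate behind the formula.

## 2 Problem statement and preliminary results

Throughout, $C$ and $c$ denote positive constants independent of $\varepsilon$, $N$ and $S$. We write
$$\delta=\sqrt\varepsilon=e^{-s}.$$
For $u\in L^2([0,T];\mathbb R^m)$, the state $y$, with values in $\mathbb R^n$, and the cost are given by
$$\dot y=A_ty+B_tu+\psi_t,\qquad y(0)=x_0,$$
$$J_0(u)=\int_0^T\big(\tfrac12u^\top R_tu+\tfrac12y^\top Q_ty+\varphi_t^\top y\big)\,dt+\tfrac12y(T)^\top My(T).$$
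For $\varepsilon\ge0$ consider
$$\text{Min }\ J_0(u)-\varepsilon\int_0^T\sum_{i=1}^r\log(G_tu+e_t)_i\,dt\quad\text{s.t.}\quad G_tu+e_t\ge0,\tag{$\mathcal{CP}_\varepsilon$}$$
where the logarithmic term is omitted if $\varepsilon=0$. The following hypothesis is in force until the end of Section 4.

**Assumption (H).** *All data are real analytic on $[0,T]$. The matrices $R_t,Q_t,M$ are symmetric, with $R_t\succ0$ and $Q_t,M\succeq0$. For each $t$ the polyhedron $\{u:G_tu+e_t\ge0\}$ is nonempty, and at each of its points the active rows of $G_t$ are linearly independent.*

This covers the constraint $u\ge0$ of [1], and boxes with nonempty interior.

Let $\Pi_\varepsilon(t,p)$ be the minimizer over this polyhedron of
$$\tfrac12u^\top R_tu+p^\top B_tu-\varepsilon\textstyle\sum_i\log(G_tu+e_t)_i.$$
It is continuous in $(t,p)$, and analytic if $\varepsilon>0$. By convexity, $u=\Pi_\varepsilon(t,p)$ and $u'=\Pi_\varepsilon(t,p')$ satisfy
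$$(p-p')^\top B_t(u-u')\le-(u-u')^\top R_t(u-u').\tag{1}$$
In particular $\Pi_\varepsilon$ is Lipschitz in $p$, uniformly in $t$ and $\varepsilon$.

The strongly convex problem $(\mathcal{CP}_\varepsilon)$ has a unique solution $u_\varepsilon$. Together with $z_\varepsilon=(y_\varepsilon,p_\varepsilon)$ it is characterized by $u=\Pi_\varepsilon(t,p)$ and
$$\dot y=A_ty+B_tu+\psi_t,\quad-\dot p=A_t^\top p+Q_ty+\varphi_t,\quad y(0)=x_0,\quad p(T)=My(T).\tag{2}$$
In terms of the slack $\sigma$ and the unique multiplier $\lambda$, the relation $u=\Pi_\varepsilon(t,p)$ reads
$$R_tu+B_t^\top p=G_t^\top\lambda,\quad\sigma=G_tu+e_t,\quad\sigma,\lambda\ge0,\quad\sigma_i\lambda_i=\varepsilon.\tag{3}$$
We collect the quantities of interest in
$$Z_\varepsilon(t)=\big(y_\varepsilon(t),p_\varepsilon(t),u_\varepsilon(t),J_0(u_\varepsilon)\big).$$

Finiteness results of the following kind are known (see [18]). We include a short proof.

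**Proposition 1 (Analytic arcs).** *There is a finite set $\mathcal T\supset\{0,T\}$ dividing $[0,T]$ into closed arcs on each of which $z_0,u_0,\sigma_0,\lambda_0$ are analytic. In the interior of an arc, each component of $\sigma_0$ and $\lambda_0$ is either positive or identically zero.*

*Proof.* Fix $\tau<T$, and let $I$ be the active set at time $\tau$. For $\Sigma\subset I$, solve the first two equations of (3) with $\sigma_i=0$ on $\Sigma$ and $\lambda_i=0$ off $\Sigma$. By (H) this defines analytic functions $u^\Sigma,\sigma^\Sigma,\lambda^\Sigma$ of $(t,z)$ near $(\tau,z_0(\tau))$. Call $\Sigma$ *valid* at $(t,z)$ if $\sigma^\Sigma,\lambda^\Sigma\ge0$ there. In that case $\Pi_0=u^\Sigma$. Some $\Sigma$ is valid at every nearby point. Along an analytic curve through $(\tau,z_0(\tau))$, all the relevant signs are constant just after $\tau$, so a single $\Sigma$ is valid on a right neighbourhood of $\tau$.

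Let $z^k$ be the Picard iterates of the Lipschitz differential equation in (2), with $\varepsilon=0$, starting from the constant $z_0(\tau)$. By induction, $z^k$ is analytic on some interval $[\tau,\tau_k]$ and has a valid set $\Sigma_k$ there. Moreover $z^{k+1}-z^k=O((t-\tau)^{k+1})$.

Choose $\Sigma$ equal to $\Sigma_k$ for infinitely many $k$. Let $z^\Sigma$ solve the analytic equation with $u=u^\Sigma$ and the same initial value. For these $k$, Gronwall's lemma gives $z^\Sigma-z^k=O((t-\tau)^{k+1})$. Along $z^\Sigma$, the components of $\sigma^\Sigma$ and $\lambda^\Sigma$ are therefore at least $-C_k(t-\tau)^{k+1}$ for arbitrarily large $k$. Being analytic, they are nonnegative just after $\tau$. By uniqueness, $z_0=z^\Sigma$ there.

The same argument applies to the left of each $\tau>0$. Compactness gives finitely many analytic arcs, which we subdivide at the isolated zeros of the components of $\sigma_0$ and $\lambda_0$. □

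For $\rho>0$ set
$$E(\rho)=\mathcal T\cup\{t\in[0,T]:\operatorname{dist}(t,\mathcal T)\ge\rho\}.$$
Every time belongs to some $E(\rho)$.

**The discrete central path.** Let $t_i,\omega_i$, $1\le i\le N$, be the Gauss–Legendre nodes and weights of $[0,T]$. The unknowns are vectors $u_i$ with $G_{t_i}u_i+e_{t_i}\ge0$. The state is the polynomial of degree at most $N$ that starts at $x_0$ and satisfies the state equation at the nodes. Both integrals in $(\mathcal{CP}_\varepsilon)$ are replaced by Gauss sums. For $\varepsilon=0$ this is the usual collocation quadratic program [9].

We shall see that for large $N$ its solution is characterized by polynomials $y,p$ of degree at most $N$. They satisfy the boundary conditions in (2) and, at the nodes, the differential equations with $u_i=\Pi_\varepsilon(t_i,p(t_i))$. We denote by $Z_{N,\varepsilon}(t)$ the vector formed by $y(t)$, $p(t)$, $\Pi_\varepsilon(t,p(t))$ and the discrete cost without its logarithmic term.

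**The extrapolation formula.** Given an integer $S\ge3$ and $\bar\varepsilon\in(0,1)$, put $K=S^2$. For $1\le j\le K$ let $\theta_j=1+j/K$, $b_j=1-\theta_j/S$, and
$$\varepsilon_j=\bar\varepsilon\,e^{-2\theta_j-2\sqrt{\theta_j}},\qquad\mu_j=(1-b_j^2)\prod_{i\ne j}\frac{b_i(1-b_ib_j)}{b_i-b_j}.\tag{4}$$
All the $\varepsilon_j$ lie in $[e^{-7}\bar\varepsilon,\bar\varepsilon]$. Theorem 14 in the Appendix shows that these weights extrapolate to $\varepsilon=0$ any function that is holomorphic in $s$, with a suitable bound, on
$$D(S,\bar\varepsilon)=\big\{\tfrac12\log(1/\bar\varepsilon)+\theta+\sqrt\theta\ :\ \theta\in\mathbb C,\ |\theta-S|<S\big\}.$$

## 3 Analysis of the rescaled stationary problem

### 3.1 Holomorphic extension

Fix an arc of Proposition 1. Let $\Sigma$ be the set of indices with $\sigma_{0,i}\equiv0$ on it, so that $\lambda_{0,i}\equiv0$ for $i\notin\Sigma$. Put $g=\sigma_0+\lambda_0$ and write
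$$(y_\varepsilon,p_\varepsilon,u_\varepsilon,\sigma_\varepsilon,\lambda_\varepsilon)=(y_0,p_0,u_0,\sigma_0,\lambda_0)+\delta\,(\xi,\pi,v,\alpha,\beta).\tag{5}$$
Then (2) becomes
$$\dot\xi=A_t\xi+B_tv,\quad-\dot\pi=A_t^\top\pi+Q_t\xi,\quad\xi(0)=0,\quad\pi(T)=M\xi(T).\tag{6}$$
With $a=g(t)/\delta$, system (3) becomes
$$\begin{gathered}R_tv+B_t^\top\pi=G_t^\top\beta,\qquad\alpha=G_tv,\\ \alpha_i=\frac1{a_i+\beta_i}\quad(i\in\Sigma),\qquad\beta_i=\frac1{a_i+\alpha_i}\quad(i\notin\Sigma).\end{gathered}\tag{7}$$
A real solution of (7) is *admissible* if the denominators are positive.

We let each $a_i$ range over the Riemann sphere $\overline{\mathbb C}$. The equations remain holomorphic at $a_i=\infty$, since $1/(a+x)=a^{-1}/(1+a^{-1}x)$. Define the compact set
$$\mathcal K=\{(t,a):\ t\text{ in the arc},\ a\in[0,\infty]^r,\ a_i=\infty\text{ whenever }\sigma_{0,i}(t)>0\}.$$
It contains every limit point of $(t,g(t)/\delta)$ as $\delta\downarrow0$, with $t$ varying in the arc.

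**Lemma 2 (Analyticity up to infinity).** *Let $\mathcal B\subset\mathbb R^n$ be a closed ball.*

(i) *For $(t,a,\pi)\in\mathcal K\times\mathcal B$, system (7) has a unique admissible solution. Its component $v=V(t,a,\pi)$ extends to a bounded holomorphic function on a neighbourhood of $\mathcal K\times\mathcal B$ in $\mathbb C\times\overline{\mathbb C}{}^r\times\mathbb C^n$. At the real points of this neighbourhood with $t$ in the arc and $a\in[0,\infty)^r$, the extension still gives the unique admissible solution.*

(ii) *On $\mathcal K\times\mathcal B$, for $\pi'\in\mathbb R^n$ and $v'=D_\pi V\,\pi'$, we have $\pi'^\top B_tv'\le-v'^\top R_tv'$.*

*Proof.* Let $I=\Sigma\cup\{i:a_i<\infty\}$. These indices are active at $u_0(t)$, so the corresponding rows of $G_t$ are independent. System (7) forces $\beta_i=0$ off $I$. Its admissible solutions correspond to the critical points in $\mathbb R^I$ of
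$$\tfrac12\big|R_t^{-1/2}(G_t^\top\beta-B_t^\top\pi)\big|^2-\sum_{i\in\Sigma,\ a_i<\infty}\log(a_i+\beta_i)+\sum_{i\in I\setminus\Sigma}(a_i\beta_i-\log\beta_i).$$
This function is strongly convex and tends to $+\infty$ at the boundary of its domain. It has exactly one critical point.

Linearizing (7) at fixed $(t,a)$ gives $R_tv'+B_t^\top\pi'=G_t^\top\beta'$, $\alpha'=G_tv'$, and
$$\alpha_i'=-\alpha_i^2\beta_i'\quad(i\in\Sigma),\qquad\beta_i'=-\beta_i^2\alpha_i'\quad(i\notin\Sigma).$$
Hence $v'^\top R_tv'+\pi'^\top B_tv'=\alpha'^\top\beta'\le0$, which is the inequality in (ii). If $\pi'=0$, then $v'=0$, $\alpha'=0$ and $G_t^\top\beta'=0$. Since $\beta'$ is supported in $I$, it vanishes too.

The holomorphic implicit function theorem therefore applies at each point of $\mathcal K\times\mathcal B$. At nearby real points with $a\in[0,\infty]^r$, the local branch is real and admissible. By uniqueness, the solution is continuous on $\mathcal K\times\mathcal B$. By compactness, the branches fit together on a neighbourhood of this set.

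Finally, let $a$ be finite. The difference of two admissible solutions satisfies $\Delta\alpha^\top\Delta\beta=\Delta v^\top R_t\Delta v\ge0$. On the other hand $\Delta\alpha_i\Delta\beta_i<0$ unless both factors vanish. So the two solutions coincide. □

### 3.2 Complex paths near a junction

Let $\bar k\ge1$ bound the orders of vanishing, at the ends of all arcs, of the components of $g$ that are not identically zero. For complex $\delta$, the vector $g(t)/\delta$ leaves the neighbourhood of Lemma 2 as real time approaches a junction. We avoid this by deforming time. For $0<\rho,\eta<1$ let
$$\mathcal D_{\rho,\eta}=\{s\in\mathbb C:\ \rho|s|<\eta,\ |e^{-s}|<\eta\rho^{\bar k}\}.$$
This set is convex and symmetric about the real axis.

**Lemma 3 (Spiral paths).** *Fix $\Lambda\ge1$, and let $\eta$ be small enough depending on $\Lambda$ and $\bar k$. For $s\in\mathcal D_{\rho,\eta}$ there is a piecewise smooth path $\gamma_s$ from $0$ to $\rho$, depending holomorphically on $s$, such that:*

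(i) *it lies in the disc $|\gamma|\le\rho$, has length at most $C\eta$, and is real and increasing if $s$ is real;*

(ii) *at each of its points and for each integer $1\le k\le\bar k$, the number $\gamma^ke^s$ is positive, or has modulus at most $e^{-\Lambda}$, or has modulus at least $e^\Lambda$.*

*Proof.* Go along the segment from $0$ to $e^{-s-\Lambda}$. Then let $\log\gamma$ follow the polygon with vertices
$$-s-\Lambda,\quad-s+\Lambda,\quad-\tfrac s2-\Lambda,\quad-\tfrac s2+\Lambda,\quad\dots,\quad-\tfrac s{\bar k}-\Lambda,\quad-\tfrac s{\bar k}+\Lambda,\quad\log\rho.$$
Parametrize the initial segment and each side affinely over fixed intervals.

Since $\operatorname{Re}s>\log(1/\eta)+\bar k\log(1/\rho)$, the real parts of the vertices increase when $\eta$ is small, and each side has length at most $3|s|$. Thus $|\gamma|\le\rho$ and the length of $\gamma_s$ is at most $C\rho|s|$. This proves (i).

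On the side centred at $-s/k$, the number $k\log\gamma+s$ is real. Its real part is at most $-\Lambda$ before that side and at least $\Lambda$ after it. This proves (ii). □

## 4 Main results

**Theorem 4 (Continuation of the central path).** *Assume (H) and let $\rho_0>0$. There is a constant $C$ such that, for every $t\in E(\rho_0)$, the function $s\mapsto Z_{e^{-2s}}(t)$ extends holomorphically from large real $s$ to*
$$\mathcal D=\{s\in\mathbb C:\ \operatorname{Re}s>C+\bar k\log(1+|s|)\},$$
*and satisfies there*
$$|Z_{e^{-2s}}(t)-Z_0(t)|\le Ce^{-\operatorname{Re}s}.\tag{8}$$

*Proof.* (The limit problem). Integrate the derivative of $(p_\varepsilon-p_0)^\top(y_\varepsilon-y_0)$ and use (2) and (3). This gives
$$\int_0^T(u_\varepsilon-u_0)^\top R_t(u_\varepsilon-u_0)\,dt\le\int_0^T(\sigma_\varepsilon-\sigma_0)^\top(\lambda_\varepsilon-\lambda_0)\,dt\le rT\varepsilon.$$
So in (5) the functions $v$ are bounded in $L^2$, and by (6) the pairs $(\xi,\pi)$ are bounded in $H^1$. Fix a ball $\mathcal B$ containing all values of $\pi$. Along a sequence $\varepsilon\downarrow0$, the pairs converge uniformly to some $(\xi_*,\pi_*)$.

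On each arc put $a_i^\infty=0$ if $g_i\equiv0$, and $a_i^\infty=\infty$ otherwise. In the interior of the arc, $g(t)/\delta\to a^\infty$. By Lemma 2, $v(t)\to V(t,a^\infty,\pi_*(t))$ there, and this pointwise limit is also the weak limit in $L^2$. Thus $(\xi_*,\pi_*)$ solves (6) with $v=V(t,a^\infty,\pi)$.

For $\varpi$ in a small complex ball around $\varpi_*=\pi_*(0)$, integrate this limit equation from $(\xi,\pi)(0)=(0,\varpi)$, and set $\Theta_*(\varpi)=\pi(T)-M\xi(T)$. The map $\Theta_*$ is holomorphic.

The real matrix $D\Theta_*(\varpi_*)$ is invertible. Indeed, a real vector in its kernel gives a solution $(\xi',\pi',v')$ of (6) with $v'=D_\pi V\pi'$. By Lemma 2(ii),
$$0\le\xi'(T)^\top M\xi'(T)=\int_0^T\frac d{dt}(\pi'^\top\xi')\,dt\le-\int_0^Tv'^\top R_tv'\,dt.$$
Hence $v'=0$, then $\xi'=0$, and then $\pi'=0$. Shrink the ball so that $\varpi\mapsto\varpi-D\Theta_*(\varpi_*)^{-1}\Theta_*(\varpi)$ has Lipschitz constant at most $1/4$ on it.

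(Shooting in complex time). Let $\rho\le\rho_0$ and $s\in\mathcal D_{\rho,\eta}$. For small $\eta$ this forces $\rho<\eta$. In each arc $[\tau,\tau']$, replace the two end pieces of length $\rho$ by $\tau+\gamma_s$ and by $\tau'-\gamma_s$ run backwards. Along the new path we use the analytic extensions of $z_0,u_0,g$ that belong to that arc.

On an end piece, each component $g_i\not\equiv0$ satisfies
$$g_i(t)/\delta=c_i\gamma^{k_i}e^s(1+O(\rho)),\qquad c_i>0,\quad0\le k_i\le\bar k.$$
If $k_i=0$, this is within spherical distance $O(\eta)$ of $\infty$. Otherwise it is within $O(e^{-\Lambda}+\eta)$ of $[0,\infty]$, by Lemma 3. So $(t,g(t)/\delta)$ is within $O(e^{-\Lambda}+\eta)$ of a point of $\mathcal K$ lying over the end of the arc. Fix $\Lambda$ large enough for Lemma 2 to apply when $\eta$ is small. On the middle piece, each nonzero component of $g$ is at least $c\rho^{\bar k}$, so $g(t)/\delta$ is within $O(\eta)$ of $a^\infty$.

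Integrate the differential equations in (6) along this path, with $v=V(t,g(t)/\delta,\pi)$ and initial value $(0,\varpi)$. Compare with the limit equation on the real interval. On the end pieces both right-hand sides are bounded and the lengths are $O(\eta)$. On the middle pieces the right-hand sides differ by $O(\eta)$. By Gronwall's lemma, for small $\eta$ the solution exists along the whole path and stays in the domain of $V$. Its shooting map $\Theta_s$ is holomorphic in $(s,\varpi)$, and $\Theta_s-\Theta_*=O(\eta)$ uniformly on the ball.

By Cauchy's inequalities we can now fix $\eta$, independently of $\rho$, so that $\varpi\mapsto\varpi-D\Theta_*(\varpi_*)^{-1}\Theta_s(\varpi)$ is a contraction of the closed ball of half the radius. Its fixed point is holomorphic in $s$. We obtain a solution $(\xi,\pi,v)$ of (6) and (7) along the path, holomorphic in $s$ and bounded independently of $s$ and $\rho$.

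(Identification). For real $s$, the path is $[0,T]$ and the fixed point is real. The solution of (7) is then admissible, so (5) solves (2) and (3). It is therefore the solution of $(\mathcal{CP}_\varepsilon)$.

For every $s$ the path passes through all points of $E(\rho_0)$. This gives the extension of $(y_\varepsilon,p_\varepsilon,u_\varepsilon)(t)$ to $\mathcal D_{\rho,\eta}$, with the bound (8). To extend the cost, integrate the running cost along the path and add the final cost. By Cauchy's theorem on each arc, $(y_0,u_0)$ contributes exactly $J_0(u_0)$. The remainder is $O(|\delta|)$.

If two sets $\mathcal D_{\rho,\eta}$ meet, their intersection is convex and contains a real interval, so the extensions agree there. Finally, if $C$ is large, each $s\in\mathcal D$ belongs to $\mathcal D_{\rho,\eta}$ with $\rho=\eta/(2|s|)\le\rho_0$. □

**Lemma 5 (Accuracy of the discrete central path).** *For $N$ large and $\varepsilon>0$ small, with independent thresholds,*
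$$\sup_{t\in[0,T]}|Z_{N,\varepsilon}(t)-Z_\varepsilon(t)|\le C\delta^{-1}e^{-c\delta N}.$$

*Proof.* Let $I_N$ denote interpolation at the nodes, and put $\|f\|_N^2=\sum_i\omega_i|f(t_i)|^2=\|I_Nf\|_{L^2}^2$. Then $\|I_Nf-f\|_{L^2}$ is at most $2\sqrt T$ times the uniform distance from $f$ to the polynomials of degree less than $N$. This distance tends to zero uniformly on the unit ball of $H^1$. Consequently the operators $y\mapsto y-\int_0^\cdot I_N(Ay)$ converge in norm on $H^1$ to an invertible Volterra operator.

For large $N$, the collocation equation $\dot y=I_N(Ay+f)$ is therefore uniquely solvable given $y(0)$, and
$$\|y\|_\infty\le C(|y(0)|+\|f\|_N).\tag{9}$$
The same holds for the backward adjoint equation. Moreover, the Gauss rule integrates $\frac d{dt}(p^\top y)$ exactly when $p,y$ have degree at most $N$. It follows that the gradient of the discrete cost with respect to $u_i$ is $\omega_i(R_{t_i}u_i+B_{t_i}^\top p(t_i))$. This gives the characterization announced in Section 2.

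For small real $\delta$, the point $(t,g(t)/\delta)$ is uniformly close to $\mathcal K$. A complex displacement of $t$ of size $c\delta$ changes $g(t)/\delta$ by $O(c)$. By Lemma 2 and Cauchy's existence theorem, the real analytic functions $z_\varepsilon$, $u_\varepsilon$ and $\dot z_\varepsilon$ thus extend to the complex $c\delta$-neighbourhood of $[0,T]$, with uniform bounds.

Put $\eta=\delta^{-1}e^{-c\delta N}$, with $c$ small. By Bernstein's approximation theorem, $\dot z_\varepsilon$ is uniformly within $C\eta$ of a polynomial of degree less than $N$. Integrating, we find polynomials $(\hat y,\hat p)$ of degree at most $N$ that satisfy the boundary conditions and are within $C\eta$ of $z_\varepsilon$ in $C^1$.

Let $(\Delta y,\Delta p)$ be the discrete solution minus $(\hat y,\hat p)$, and let $\Delta u_i=u_i-\Pi_\varepsilon(t_i,\hat p(t_i))$. These differences satisfy the boundary conditions of (6) exactly, and its equations at the nodes up to $O(\eta)$. By (9),
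$$\|\Delta y\|_\infty+\|\Delta p\|_\infty\le C(\|\Delta u\|_N+\eta).$$
Exactness of the Gauss rule and (1) give
$$0\le\Delta y(T)^\top M\Delta y(T)=\sum_i\omega_i\frac d{dt}(\Delta p^\top\Delta y)(t_i)\le-c\|\Delta u\|_N^2+C\eta(\|\Delta u\|_N+\eta).$$
Hence $\|\Delta u\|_N\le C\eta$, which bounds the errors in $y$ and $p$. The bound for the control follows from (1). The cost has in addition the quadrature error of the running cost of $(y_\varepsilon,u_\varepsilon)$, which is $O(\eta)$ by Bernstein's theorem. □

**Theorem 6 (Universal extrapolation).** *Assume (H) and let $\rho_0>0$. There is $\varepsilon_*>0$ such that the following estimates hold uniformly for $t\in E(\rho_0)$, with $\varepsilon_j,\mu_j$ given by (4).*

(i) *For all $\bar\varepsilon\le\varepsilon_*$ and $S\ge3$,*
$$\Big|\sum_j\mu_jZ_{\varepsilon_j}(t)-Z_0(t)\Big|\le Ce^{-S}.$$

(ii) *With $S=\lfloor\sqrt{N/\log N}\rfloor$ and $\bar\varepsilon=1/\log N$, for all large $N$,*
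$$\Big|\sum_j\mu_jZ_{N,\varepsilon_j}(t)-Z_0(t)\Big|\le C\exp\big(-\sqrt{N/\log N}\big).$$

(iii) *For each fixed $\bar\varepsilon\le\varepsilon_*$ there is $\kappa>0$ such that, with $S=\lfloor\kappa\sqrt N\rfloor$ and $N$ large, the left-hand side in (ii) is at most $Ce^{-\kappa\sqrt N}$.*

*Proof.* Let $L=\frac12\log(1/\bar\varepsilon)\ge1$ and $s=L+\theta+\sqrt\theta$, with $\operatorname{Re}\theta>0$. Then $\operatorname{Re}s\ge L+\sqrt{|\theta|/2}$, whence $|s|\le5(\operatorname{Re}s)^2$. If $L$ is large, it follows that $D(S,\bar\varepsilon)\subset\mathcal D$ for every $S$. Theorems 4 and 14 give (i).

By Lemma 5 and the bound on the weights in Theorem 14, replacing $Z_{\varepsilon_j}$ by $Z_{N,\varepsilon_j}$ changes the sum by at most
$$C(8e)^{S^2}\,\bar\varepsilon^{-1/2}\exp(-c\sqrt{\bar\varepsilon}\,N).$$
In case (ii), $S^2=o(\sqrt{\bar\varepsilon}\,N)$. In case (iii), $S^2\le\kappa^2N$ and we take $\kappa$ small. In both cases the last expression is $O(e^{-S})$. □

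**Remark.** (a) By (i), a fixed arc of the central path determines the solution with an explicit rate. The penalty parameter need not tend to zero.

(b) The time $0$ belongs to every $E(\rho_0)$, so the initial adjoint state and the initial control are always recovered. Start the differential equation in (2), with $\varepsilon=0$, from $x_0$ and the extrapolated $p(0)$. By Gronwall's lemma, its solution has the same accuracy uniformly on $[0,T]$.

(c) Errors of size $e^{-4S^2}$ in the computed points $Z_{N,\varepsilon_j}$ do not affect the estimates.

## 5 Elliptic problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain with analytic boundary. Let $f,\bar y,\bar u$ be analytic on $\overline\Omega$, and let $\nu>0$. Consider
$$\text{Min }\int_\Omega\Big(\frac\nu2(y-\bar y)^2+\frac12(u-\bar u)^2-\varepsilon\log u\Big)dx\quad\text{s.t.}\quad-\Delta y=u+f,\quad y|_{\partial\Omega}=0,\quad u\ge0.$$
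With $p$ the adjoint state and $q=\bar u-p$, the solution is
$$u=\phi_\varepsilon(q):=\tfrac12\big(q+\sqrt{q^2+4\varepsilon}\big).$$
The pair $z_\varepsilon=(y_\varepsilon,q_\varepsilon)$ solves
$$-\Delta y=\phi_\varepsilon(q)+f,\qquad-\Delta q+\nu y=\nu\bar y-\Delta\bar u,\qquad(y,q)|_{\partial\Omega}=(0,\bar u).\tag{10}$$

**Assumption (T).** *The set $\Gamma=\{x\in\overline\Omega:q_0(x)=0\}$ is contained in $\Omega$, and $\nabla q_0\ne0$ on $\Gamma$.*

A *spectral discretization* consists of finite dimensional spaces $V_N\subset H_0^1(\Omega)\cap C(\overline\Omega)$, nodes $x_i$ and weights $\omega_i>0$, with the following properties for some fixed $\kappa$.

- We have $\sum_i\omega_i\le C$, and $\|v\|_\infty\le CN^\kappa\|v\|_{H^1}$ on $V_N$.
- Let $g$ be holomorphic and bounded by $1$ on the complex $b$-neighbourhood of $\overline\Omega$, where $0<b\le1$. Put $\eta=C(N/b)^\kappa e^{-cbN}$. Then the quadrature error for $gv$ is at most $\eta\|v\|_{H^1}$ for all $v\in V_N$. If $g|_{\partial\Omega}=0$, then $g$ is within $\eta$ of $V_N$ in $H^1\cap L^\infty$.

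The standard example is given by continuous tensor product elements of degree $N$, with Gauss–Lobatto nodes, on a fixed conforming mesh with analytic element maps. The second property follows from Bernstein's theorem on each element.

The discrete unknowns are numbers $u_i\ge0$, and the state $y\in V_N$ solves
$$\int_\Omega\nabla y\cdot\nabla v=\sum_i\omega_iu_iv(x_i)+\int_\Omega fv\qquad(v\in V_N).$$
The two terms of the cost that contain $u$ are evaluated by quadrature. If $p\in V_N$ is the Galerkin adjoint state, optimality means $u_i=\phi_\varepsilon((\bar u-p)(x_i))$. We write $z_{N,\varepsilon}=(y_{N,\varepsilon},q_{N,\varepsilon})=(y,\bar u-p)$.

### 5.1 Stability and regularity

For measurable $0\le\chi\le1$ set
$$L_\chi w=(-\Delta w^1-\chi w^2,\ -\Delta w^2+\nu w^1),$$
with zero Dirichlet conditions. Superscripts on $w$ denote components.

**Lemma 7 (Uniform stability).** (i) *The operator $L_\chi$ has an inverse from $W^{-1,2d}$ to $W_0^{1,2d}\subset L^\infty$, and from $L^{2d}$ to $W^{2,2d}\subset C^1$, with bounds independent of $\chi$.*

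(ii) *For a spectral discretization and $0<\varepsilon\le1$, we have $\|z_{N,\varepsilon}-z_\varepsilon\|_\infty\le C(N/\delta)^Ce^{-c\delta N}$.*

*Proof.* (i) Let $L_\chi w=H$. Test the first equation with $w^2$ and the second with $w^1$, and subtract. This gives
$$\nu\|w^1\|_2^2+\|\chi w^2\|_2^2\le C\|H\|_{H^{-1}}\|w\|_{H^1}.$$
The equations also give $\|w\|_{H^1}\le C(\|w^1\|_2+\|\chi w^2\|_2+\|H\|_{H^{-1}})$. Hence $\|w\|_{H^1}\le C\|H\|_{H^{-1}}$. The Fredholm alternative and the $L^p$ estimates for the Laplacian finish the proof.

(ii) We use the quantitative analyticity theorem for semilinear systems (see [7]). Let $Y$ be a bounded solution of $\Delta Y=\Psi(x,Y)$ in a ball, or in its intersection with an analytic domain with analytic Dirichlet data, where $\Psi$ is analytic. Then $Y$ has a bounded holomorphic extension near the centre. The radius and the bound depend only on $\sup|Y|$ and on the radii and bounds of analyticity of $\Psi$, the boundary and the data.

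The difference quotients of $\phi_\varepsilon$ lie in $[0,1]$, and $|\phi_\varepsilon-\phi_0|\le\delta$. So (i) gives
$$\|z_\varepsilon-z_0\|_{C^1}\le C\delta.\tag{11}$$
The functions $Y(x)=(z_\varepsilon(\bar x+\delta x)-z_\varepsilon(\bar x))/\delta$ satisfy the hypotheses of the theorem uniformly in $\bar x\in\overline\Omega$ and $\varepsilon$, because $\phi_\varepsilon$ is holomorphic on $|\operatorname{Im}q|<2\delta$. Thus $y_\varepsilon,p_\varepsilon,u_\varepsilon$ are holomorphic and uniformly bounded on the complex $c\delta$-neighbourhood of $\overline\Omega$.

Choose approximations $\hat y,\hat p\in V_N$ of $y_\varepsilon,p_\varepsilon$ as in the definition. Let $e_y,e_p,e_u$ be the differences between the discrete solution and $\hat y,\hat p,\phi_\varepsilon(\bar u-\hat p)$. With $\eta=(N/\delta)^Ce^{-c\delta N}$, for $v\in V_N$,
$$\int\nabla e_y\cdot\nabla v=\sum_i\omega_ie_{u,i}v(x_i)+O(\eta)\|v\|_{H^1},\qquad\int\nabla e_p\cdot\nabla v=\nu\int e_yv+O(\eta)\|v\|_{H^1}.$$
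Put $\|e_u\|_N^2=\sum_i\omega_ie_{u,i}^2$. The $H^1$ norms of $e_y$ and $e_p$ are then at most $CN^\kappa(\|e_u\|_N+\eta)$. Take $v=e_p$ in the first equation and $v=e_y$ in the second. Since $e_{u,i}e_p(x_i)\le-e_{u,i}^2$, we get $\|e_u\|_N^2\le CN^\kappa\eta(\|e_u\|_N+\eta)$. The result follows. □

**Lemma 8 (Analytic junction surface).** *Under (T), $\Gamma$ is an analytic hypersurface. The restrictions of $q_0$ to $\{\pm q_0>0\}$ have analytic extensions $q^\pm$ across it.*

*Proof.* We follow the hodograph and reflection method of [12]. By Schauder estimates, $z_0\in C^{2,1/2}$. Near a point of $\Gamma$ where $\partial_dq_0\ne0$, use the coordinates $\zeta=(x_1,\dots,x_{d-1},q_0(x))$. Take $X(\zeta)=x_d$ and $Y(\zeta)=y_0(x)$ as unknowns. In these coordinates
$$\Delta=\textstyle\sum a_{ij}(\nabla X)\partial_{\zeta_i}\partial_{\zeta_j}+(\Delta q_0)\partial_{\zeta_d},$$
with $(a_{ij})$ analytic and positive definite. By (10), $\Delta q_0$ is an analytic function of $(\zeta,X,Y)$.

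The equations $\Delta x_d=0$ and $-\Delta y_0=\max(\zeta_d,0)+f$ thus form a quasilinear system with scalar principal part, analytic on each side of $\zeta_d=0$. Reflect the lower side onto the upper one. The boundary conditions for the resulting four unknowns express continuity of $(X,Y)$ and of its normal derivative. They satisfy the complementing condition: a decaying solution of the frozen problem, at a nonzero tangential frequency, unfolds to a bounded solution on $\mathbb R$ of a constant coefficient equation with no imaginary characteristic root, and so vanishes.

By Morrey's theorem [14, Section 6.8], a $C^{2,1/2}$ solution of an analytic second order elliptic system with analytic complementing boundary conditions is analytic up to the flat boundary. This proves the lemma. □

### 5.2 Approximate continuation

Use coordinates $(x',t)\in\Gamma\times(-t_0,t_0)$ near $\Gamma$, where $t$ is the signed distance, with the sign of $q_0$. Let $h(x',t)$ be the volume density. Let $\chi_+$ be the indicator function of $\{q_0>0\}$, and put $L=L_{\chi_+}$. Then
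$$L=h^{-1}\big(-\partial_th\partial_t+P(t)\big),$$
where $P(t)$ is a matrix of second order operators on $\Gamma$, analytic on each side of $t=0$. If $\Gamma$ is empty, all terms below that refer to it are absent.

Take $t_0$ small. Then $h$, $1/h$, $q^\pm$ and the coefficients of the two branches of $P$ are holomorphic and bounded for complex $|t|\le t_0$ and $x'$ in a complex neighbourhood of $\Gamma$. We have $q^\pm=k(x')t+O(t^2)$ with $k>0$ on $\Gamma$. So we can arrange that $|q^\pm|\ge4|t|/\Lambda$ there, for some $\Lambda\ge1$. We then shrink the neighbourhood so that $\Lambda|\operatorname{Im}k|\le1/4$.

Let $Y_j$ be the projections of the coordinate vector fields on the tangent spaces of $\Gamma$. Let $X_j$ be $Y_j$ times a fixed smooth function of $t$, equal to $1$ for $|t|\le t_0/2$ and supported in $|t|<t_0$. Define
$$\|w\|_\tau=\sum_{k\ge0}\frac{\tau^k}{k!}\max_{j_1,\dots,j_k}\|X_{j_1}\cdots X_{j_k}w\|_{L^\infty(\Omega)}.$$
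These are algebra norms, and $\|X_jw\|_{\tau-\vartheta}\le\vartheta^{-1}\|w\|_\tau$. For small $\tau$, the norm of a bounded function that is holomorphic in $x'$ on the fixed neighbourhood is at most $C$ times its supremum. No regularity in $t$ is involved. Functions defined on the layer $\{|t|<\rho\}$ are extended by zero.

**Lemma 9 (Sources in a thin layer).** *There is $\tau_0\in(0,1)$ with the following property. Let $0<\vartheta<\tau\le\tau_0$ and $\rho\le t_0/4$. Given $F,G$ on the layer and $H$ on $\Omega$, define $w$ on $\Omega$ and $v$ on the layer by*
$$Lw=H-h^{-1}\big(G+\partial_t(hF)\big),\qquad v=h(\partial_tw-F).\tag{12}$$
*Then*
$$\|w\|_{\tau-\vartheta}+\|v\|_{\tau-\vartheta}\le C\|H\|_\tau+C\rho\vartheta^{-2}(\|F\|_\tau+\|G\|_\tau).$$

*Proof.* First let $F=G=0$. The $X_j$ commute with $\chi_+$. The commutator of $X_j$ with a second order operator again has order two. Its coefficients involve one $x'$-derivative of the previous coefficients, and no $t$-derivative of them. By Cauchy's inequalities, the $l$-fold commutators with $L$ have coefficients bounded by $C^ll!$.

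Let $m_k$ be the largest $W^{2,2d}$ norm of a $k$-fold $X$-derivative of $w$, and $H_k$ the corresponding $L^\infty$ quantity for $H$. Difference quotients along the flows of the $X_j$ show that $m_k$ is finite. Lemma 7(i) gives
$$m_k\le CH_k+C\sum_{l=1}^k\binom klC^ll!\,m_{k-l}.$$
Multiply by $\tau^k/k!$ and sum up to any finite order. For small $\tau_0$ the last term is absorbed, so that $\sum_k\tau^km_k/k!\le C\|H\|_\tau$. This bounds both $w$ and $v$, since $\partial_t$ commutes with the $X_j$ on the layer.

In general, put
$$v_1=\int_{-\rho}^tG,\qquad w_1=\int_{-\rho}^t(F+v_1/h)\qquad(|t|<t_0/2).$$
Their norms are at most $C\rho(\|F\|_\tau+\|G\|_\tau)$. Let $\varsigma(t)$ be smooth, equal to $1$ for $|t|\le t_0/4$ and supported in $|t|<t_0/2$. Then $w_2=w-\varsigma w_1$ solves
$$Lw_2=H-\varsigma h^{-1}Pw_1+2\varsigma'v_1/h+(\Delta\varsigma)w_1,$$
and $v=v_1+h\partial_tw_2$ on the layer. The operator $P$ costs a factor $C\vartheta^{-2}$. Apply the first case to $w_2$. □

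**Proposition 10 (Approximate continuation).** *Assume (T). Let $S$ be large, $\rho=S^{-10}$, and*
$$\mathcal R=\{s\in\mathbb C:\ \operatorname{Re}s>12\log S,\ |s|<3S\}.$$
*For each $x\in\overline\Omega$ with $\operatorname{dist}(x,\Gamma)\ge\rho$, there is a holomorphic function $\Phi_x$ on $\mathcal R$ such that $|\Phi_x(s)|\le e^{-\operatorname{Re}s}$ and*
$$|\Phi_x(s)-(z_{e^{-2s}}-z_0)(x)|\le S^{-S^2/2}\qquad\text{for real }s\in\mathcal R.$$

*Proof.* For real $s$, the difference $w=z_\varepsilon-z_0$ solves
$$Lw=\big(\mathcal N(q_0+w^2),0\big),\qquad\mathcal N(q)=\phi_\varepsilon(q)-\chi_+q.\tag{13}$$

(The deformed equation). For $s\in\mathcal R$ put $\ell=s+\log(\rho/\Lambda)$. Define an odd function $\gamma$ by
$$\gamma(t)=\begin{cases}2\Lambda\delta t/\rho,&0\le t\le\rho/2,\\ \rho\exp\big(-(2-2t/\rho)\ell\big),&\rho/2\le t\le\rho,\\ t,&t\ge\rho.\end{cases}$$
It is continuous in $t$ and holomorphic in $s$. On the layer, $|\gamma|\le\rho$ and $|\gamma'|\le CS$. A subscript $\gamma$ means evaluation at $(x',\gamma(t))$, on the branch given by the sign of $t$. Outside the layer it has no effect.

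We define $\mathcal N$ for complex arguments as follows. For $|t|\le\rho/2$, use $\phi_\varepsilon(q)=\delta\phi_1(q/\delta)$ on the strip $|\operatorname{Im}(q/\delta)|<2$. Elsewhere use
$$\mathcal N(q)=\pm\tfrac q2\big(\sqrt{1+4\delta^2/q^2}-1\big),\qquad|q|>2|\delta|,$$
with the sign of $q_0$. For complex $|\zeta|\le|\delta|$ set
$$E_s(x,\zeta)=\gamma'\,\frac{h_\gamma}h\,\mathcal N(q_{0,\gamma}+\zeta),$$
where the prefactor is $1$ outside the layer.

For $|t|\le\rho/2$, the ratio $\gamma/\delta$ is real and bounded by $\Lambda$. Hence $|\operatorname{Im}((q_{0,\gamma}+\zeta)/\delta)|\le3/2$, $\mathcal N=O(|\delta|)$ and $\gamma'=O(|\delta|/\rho)$. Elsewhere $|q_{0,\gamma}|\ge4|\delta|$ and $\mathcal N=O(|\delta|^2/|q_{0,\gamma}|)$. For $\rho/2\le|t|\le\rho$ we also have $|\gamma'|\le CS|\gamma|/\rho$, and outside the layer $|q_0|\ge c\rho$. In all cases, including complex $x'$,
$$|E_s|\le CS|\delta|^2/\rho\le C|\delta|/S.$$
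Expand $E_s$ in powers of $\zeta/\delta$ and use the algebra property. On the ball $\|w\|_\tau\le|\delta|/2$, the map $w\mapsto E_s(\cdot,w^2)$ is then bounded by $C|\delta|/S$ and has Lipschitz constant at most $C/S$.

Let $\mathcal F(w,v)$ be the solution of (12) with
$$F=\Big(\frac{\gamma'}{h_\gamma}-\frac1h\Big)v,\qquad G=(\gamma'P_\gamma-P)w,\qquad H=\big(E_s(\cdot,w^2),0\big).$$
A fixed point of $\mathcal F$ would satisfy, in the layer,
$$\partial_tw=\gamma'v/h_\gamma,\qquad\partial_tv=\gamma'\big(P_\gamma w-h_\gamma(\mathcal N,0)\big).\tag{14}$$
For real $s$ this is (13) after the change of variable $t\mapsto\gamma(t)$.

(A finite iteration). Put $K=S^2$ and $\vartheta=\tau_0/(4K+4)$. By Lemma 9, $\|\mathcal F(0)\|_{\tau_0-2\vartheta}\le C|\delta|/S$. Since $\rho S\vartheta^{-4}\le C/S$, pairs $W,W'$ in the ball of radius $|\delta|/2$ satisfy
$$\|\mathcal F(W)-\mathcal F(W')\|_{\tau-2\vartheta}\le C\big(S^{-1}+\rho S\vartheta^{-4}\big)\|W-W'\|_\tau\le\frac CS\|W-W'\|_\tau.$$
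Let $W_0=0$ and $W_{j+1}=\mathcal F(W_j)$. By induction, for large $S$ the iterates remain in the ball and
$$\|W_{j+1}-W_j\|_{\tau_0-2(j+1)\vartheta}\le|\delta|(C/S)^{j+1}\qquad(0\le j\le K).$$
They are holomorphic in $s$. Write $W_{K+1}=(w,v)$ and set $\Phi_x(s)=w(x)$. The first bound follows.

(Real parameters). If $s$ is real, the iterates are real, and the branches of $\mathcal N$ used above agree with (13). The sources $F,G,H$ computed from $W_K$ and from $W_{K+1}$ differ by at most $CS(C/S)^{K+1}$ in $L^\infty$.

The map $\gamma$ is now bi-Lipschitz, with $\gamma'\ge\delta\ge e^{-3S}$. Define $\tilde w(x',\gamma(t))=w(x',t)$ on the layer and $\tilde w=w$ outside it. Changing variables in the weak form of (12), as in (14), shows that $\tilde w$ satisfies (13) with a residual of $W^{-1,2d}$ norm at most $CSe^{3S}(C/S)^{K+1}$.

This residual equals $L_\chi(\tilde w-(z_\varepsilon-z_0))$, where $\chi\in[0,1]$ is a difference quotient of $\phi_\varepsilon$. Lemma 7(i) gives the second bound for large $S$. □

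### 5.3 Error estimates

**Theorem 11 (Extrapolation for elliptic problems).** *Let the data and $\partial\Omega$ be analytic, assume (T), and consider any spectral discretization. In (4) take $S=\lfloor N^{1/15}\rfloor$ and $\bar\varepsilon=S^{-24}$. Then, for large $N$,*
$$\Big|\sum_j\mu_jz_{N,\varepsilon_j}(x)-z_0(x)\Big|\le C\exp(-N^{1/15})\qquad\text{whenever }\operatorname{dist}(x,\Gamma)\ge S^{-10}.$$

*Proof.* For large $S$ we have $D(S,\bar\varepsilon)\subset\mathcal R$ and $\sqrt{\varepsilon_j}\,N\ge cS^3$. Apply Theorem 14 to $\Phi_x$. By Proposition 10 and Lemma 7(ii), the error is at most
$$Ce^{-S}+(8e)^{S^2}\big(S^{-S^2/2}+CS^Ce^{-cS^3}\big)=O(e^{-S}).\qquad\square$$

The layer can be filled in without knowing $\Gamma$. Put $q^\sharp=\sum_j\mu_jq_{N,\varepsilon_j}$ and $l=\lceil S/\log S\rceil$. Call $x\in\overline\Omega$ *safe* if $q_{N,\varepsilon_1}(x)\ge S^{-2}$. Define $u^\sharp(x)$ by the first rule that applies.

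- If $x$ is safe, set $u^\sharp(x)=q^\sharp(x)$.
- If, for some signed coordinate vector $\mathbf e$, the points $x+(1+j/l)\mathbf e/S$, $0\le j\le l$, are all safe, interpolate $q^\sharp$ at these points by a polynomial along the line. Let $u^\sharp(x)$ be the positive part of its value at $x$.
- Otherwise set $u^\sharp(x)=0$.

**Corollary 12 (Uniform recovery of the control).** *Under the assumptions of Theorem 11,*
$$\sup_\Omega|u^\sharp-u_0|\le C\exp(-\tfrac12N^{1/15}).$$

*Proof.* By (11) and Lemma 7(ii), $|q_{N,\varepsilon_1}-q_0|\le CS^{-12}$. So a safe point has $q_0>0$ and lies at distance at least $cS^{-2}$ from $\Gamma$. Theorem 11 applies there.

An unsafe point with $q_0>0$ lies within $CS^{-2}$ of $\Gamma$, and by (T) the second rule applies to it. Hence the third rule is used only where $u_0=0$.

Whenever the second rule is used, $x$ is within $C/S$ of $\Gamma$, so $u_0(x)=\max(q^+(x),0)$. The interpolation error at $x$ for the analytic function $q^+$ is at most $(C/S)^{l+1}$. The errors in the data are amplified by at most $C^l$. Both contributions are $e^{-S+O(S/\log S)}$. □

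**Remark.** The exponent $1/15$ comes from crude estimates and has not been optimized.

## 6 Examples

Take the time interval $[-1,1]$ and an integer $k\ge1$. Minimize $\frac12\int u^2$ subject to $u\ge t^k$, with $\dot y=u$ and $y(-1)=0$. Assumption (H) holds, $u_\varepsilon(t)=\phi_\varepsilon(t^k)$, and
$$y_\varepsilon(1)=\int_0^1\sqrt{t^{2k}+4\varepsilon}\,dt+\tfrac12\int_{-1}^1t^k\,dt.$$

### 6.1 Degenerate junctions

For $k\ge2$, the substitution $t=\delta^{1/k}x$ gives
$$y_\varepsilon(1)-y_0(1)\sim c_k\,\varepsilon^{(k+1)/(2k)},\qquad c_k>0.$$
Classical Richardson extrapolation would need this exponent as an input. Formula (4) treats all $k$ with the same weights.

### 6.2 A transversal junction

For $k=1$,
$$y_\varepsilon(1)=\tfrac12\sqrt{1+4\varepsilon}+2\varepsilon\log\frac{1+\sqrt{1+4\varepsilon}}2+2se^{-2s}.$$
The last term is the $\varepsilon|\log\varepsilon|$ of [1]. It shows that (8) cannot hold on a half plane: a logarithmic term in the definition of $\mathcal D$ is necessary.

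**Proposition 13 (The endpoint is only algebraically accurate).** *For $k=1$ and even $N$, the exact solution of the collocation problem satisfies*
$$y_{N,0}(1)-y_0(1)\ge(2N+1)^{-2}.$$

*Proof.* The discrete control is $u_i=\max(t_i,0)$, so the error is $\frac12(\sum_i\omega_i|t_i|-1)$. Let $H$ be the polynomial of degree less than $N$ that matches $\sqrt x$ and its derivative at the $N/2$ points $t_i^2$. The $N$-th derivative of $\sqrt x$ is negative, so $H(t^2)\ge|t|$.

The Gauss rule is exact for $H(t^2)$. The function $U(t)=\sin((2N+1)\arccos t)$ is bounded by $1$ and orthogonal to the polynomials of degree less than $2N$. Therefore
$$\sum_i\omega_i|t_i|-1=\int_{-1}^1\big(H(t^2)-|t|\big)dt\ge\Big|\int_{-1}^1|t|\,U(t)\,dt\Big|=\frac2{(2N+1)^2-4}.\qquad\square$$

**Remark.** This example also shows why (4) does not reproduce the endpoint. The discrete path $\sum_i\omega_i\phi_\varepsilon(t_i)$ has branch points at $\varepsilon=-t_i^2/4$, which accumulate on $[-1/4,0]$ as $N$ grows. The continuous path extends analytically across the interior of that segment. Formula (4) samples the discrete path only where the two are exponentially close, and so it follows the continuous one.

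## 7 Appendix: Proof of the extrapolation estimate

**Theorem 14 (Extrapolation estimate).** *The weights (4) satisfy*
$$\sum_j|\mu_j|\le(8e)^K,\qquad\Big|\sum_j\mu_j-1\Big|\le e^{-S}.$$
*If $\Phi$ is holomorphic on $D(S,\bar\varepsilon)$ and $|\Phi(s)|\le C_0e^{-\operatorname{Re}s}$, then*
$$\Big|\sum_j\mu_j\Phi\big(\tfrac12\log(1/\varepsilon_j)\big)\Big|\le2C_0e^{-S}.$$

*Proof.* Let $\mathsf B(b)=\prod_j(b-b_j)/(1-b_jb)$. It has modulus one on the unit circle, and
$$|\mathsf B(0)|\le(1-1/S)^K\le e^{-S},\qquad\mu_j=-\frac{\mathsf B(0)}{b_j\mathsf B'(b_j)}.$$
Let $F$ be bounded and holomorphic on the unit disc. Integrate $F(b)\mathsf B(0)/(b\,\mathsf B(b))$ over circles whose radii tend to one. The residue theorem gives
$$\Big|F(0)-\sum_j\mu_jF(b_j)\Big|\le e^{-S}\sup|F|.$$
The choice $F=1$ proves the second estimate. For the third, take
$$F(b)=\Phi\big(\tfrac12\log(1/\bar\varepsilon)+\theta+\sqrt\theta\big),\qquad\theta=S(1-b).$$
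Then $\sup|F|\le C_0$ and $|F(0)|\le C_0e^{-S}$.

Finally, $0<1-b_ib_j\le4/S$ and $|b_i-b_j|=|i-j|/(KS)$. Hence
$$\sum_j|\mu_j|\le\sum_{j=1}^K\frac{(4K)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(8K)^{K-1}}{(K-1)!}\le(8e)^K.\qquad\square$$

## References

[1] F. Álvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Math. Program.*, 135:473–507, 2012.

[2] N. Bérend, J.F. Bonnans, J. Laurent-Varin, M. Haddou, and C. Talbot. An interior-point approach to trajectory optimization. *J. Guidance, Control and Dynamics*, 30:1228–1238, 2007.

[3] J.F. Bonnans and F.J. Silva. Asymptotic expansion for the solutions of control constrained semilinear elliptic problems with interior penalties. *SIAM J. Control Optim.*, 49:2494–2517, 2011.

[4] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. In *Advances in Neural Information Processing Systems 33*, 2020.

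[5] A.L. Dontchev, W.W. Hager, and V.M. Veliov. Second-order Runge–Kutta approximations in control constrained optimal control. *SIAM J. Numer. Anal.*, 38:202–226, 2000.

[6] A.V. Fiacco and G.P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[7] A. Friedman. On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations. *J. Math. Mech.*, 7:43–59, 1958.

[8] D. Gottlieb and C.-W. Shu. On the Gibbs phenomenon and its resolution. *SIAM Rev.*, 39:644–668, 1997.

[9] W.W. Hager, J. Liu, S. Mohapatra, A.V. Rao, and X.-S. Wang. Convergence rate for a Gauss collocation method applied to constrained optimal control. *SIAM J. Control Optim.*, 56:1386–1411, 2018.

[10] P. Heeman and A. Forsgren. On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866, 2025.

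[11] Yu. Ilyashenko and S. Yakovenko. *Lectures on Analytic Differential Equations*. American Mathematical Society, 2008.

[12] D. Kinderlehrer, L. Nirenberg, and J. Spruck. Regularity in elliptic free boundary problems I. *J. Analyse Math.*, 34:86–119, 1978.

[13] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[14] C.B. Morrey. *Multiple Integrals in the Calculus of Variations*. Springer, 1966.

[15] A.I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 48:133–139, 1984.

[16] A. Rösch and G. Wachsmuth. Mass lumping for the optimal control of elliptic partial differential equations. *SIAM J. Numer. Anal.*, 55:1412–1436, 2017.

[17] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numer. Math.*, 81:631–645, 1999.

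[18] H.J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations*, 43:399–418, 1982.

[19] D. Wachsmuth and J.-E. Wurst. Exponential convergence of hp-finite element discretization of optimal boundary control problems with elliptic partial differential equations. *SIAM J. Control Optim.*, 54:2526–2552, 2016.

[20] J.L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[21] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.
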